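# Online Task Assignment with Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a requester must remember in order to assign $n$ budgeted tasks to $k$ workers with unknown skills. We use the model of Ho and Vaughan, in which $m$ worker arrivals occur in random order, the budgets sum to $m$, and each of the $nk$ task-worker pairs has its own skill level. Existing algorithms for this model keep a table of estimates with one entry per pair. We show that the table is unnecessary. We present a polynomial-time algorithm that uses $O((n+k)\log^2 m)$ bits of memory and whose expected utility is within $O(\sqrt{nkm}\,\log^3 m)$ of the offline optimum. It needs no structure in the skills, no lower bound on any budget, and no lower bound on how often a worker returns. For $n,k\ge4$ and $m$ a multiple of $nk$, we show that this regret is optimal up to logarithmic factors, even with unlimited memory. If also $k\ge n$, the memory is optimal up to logarithmic factors as well, since $\Omega(k\log n)$ bits are needed for any regret sublinear in $m$.

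## Introduction

A requester in a crowdsourcing market often has many kinds of work to hand out, and the people who show up are good at different things. Ho and Vaughan (2012) formalized this situation as the *online task assignment problem*. Their algorithm, the Dual Task Assigner (DTA), has two ingredients: a table that estimates every worker's skill at every task, and a price for each task that reflects how scarce it is.

These ingredients differ greatly in size. There are $n$ prices, and some optimal assignment uses fewer than $n+k$ task-worker pairs, but the table has $nk$ entries. Almost all of it describes assignments that should never be made. In a large market the table dominates the requester's storage, and it amounts to a complete performance profile of every worker. We ask whether learning a good assignment requires it.

Without budgets it does not. Each worker can try the tasks in turn, and only her best task so far needs to be remembered. Budgets break this argument. Whether a pair is useful now depends on the prices, and the prices depend on all the other pairs. A pair that was rightly forgotten at one set of prices may be essential at the next.

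Measuring forgotten pairs again is expensive. The best possible loss per arrival is about $\epsilon=\sqrt{nk/m}$, and a single sweep through all pairs at accuracy $\epsilon$ takes about $nk/\epsilon^2=m$ arrivals. Yet even with noiseless data, the algorithms we know of that solve assignment problems by repeated sweeps in nearly linear memory need a number of sweeps polynomial in $1/\epsilon$ or in the size of the market.

We show that nearly optimal regret is nevertheless possible. Our algorithm, the Ledger Task Assigner (LTA), keeps a *ledger* of $O((n+k)\log m)$ pairs. It tries other pairs at random and forgets almost all of them immediately. When arrivals are randomly ordered and the budgets sum to $m$, LTA uses $O((n+k)\log^2m)$ bits and earns in expectation at least a fraction

$$1-O\!\left(\frac{\sqrt{nkm}\,\log^3m}{V_{opt}}\right)$$

of the offline optimum $V_{opt}$ (Theorem 1). In comparison, the guarantee for DTA loses a fraction of order at least $(nk/m)^{1/3}$, requires every worker to return often, and uses the full table.

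Theorem 2 gives lower bounds on regret and memory. When workers outnumber tasks, it shows that there is essentially no trade-off between the two. Below roughly $k\log n$ bits the worst-case regret is linear in $m$, while $O(k\log^2m)$ bits do almost as well as unlimited memory.

The main idea is to replace the price vector with a probability distribution over price vectors. This distribution limits the size of the ledger, because pairs are recorded only when they rule out a constant fraction of it. It also prices exploration, because it shifts as trials consume budget. One potential function controls both effects.

## Related Work

DTA extends the price-learning algorithm of Devanur and Hayes (2009) to unknown parameters. Later work on learning under resource constraints obtained regret that grows as the square root of the horizon (Agrawal and Devanur 2014; Badanidiyuru, Kleinberg, and Slivkins 2018; Cheung et al. 2022). Applied to our problem, those methods store a statistic for every pair. The square-root rate is therefore familiar, and our contribution is to reach it without the table. Recent work also learns assignments through low-rank, functional, or contextual models of the rewards (Croissant 2025; Tang, Chen, and Xu 2026; Wu, Kher, and Smyth 2026). Our skill matrix is arbitrary.

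For stochastic bandits without budgets, storing a constant number of arms suffices for nearly optimal regret (Liau et al. 2018; Chaudhuri and Kalyanakrishnan 2020; Agarwal, Khanna, and Patil 2022). One might hope to give each worker such a learner and adjust the prices online. However, the prices would then react to the learners. Against a general adaptive adversary, sublinear regret with $n$ experts requires memory polynomial in $n$ (Peng and Rubinstein 2023).

With noiseless data, Assadi et al. (2022) solve matching and transportation problems to accuracy $\epsilon$ in nearly linear memory and $\tilde O(1/\epsilon)$ passes. Simulating each pass from samples would take about $nk/\epsilon^3$ observations in total, which suggests regret of order $m^{3/4}$. The closest idea to our ledger is due to Blikstad et al. (2022). They apply the center-of-gravity method to the dual of bipartite matching and show that nearly linearly many violated edges suffice. Their queries are exact and consume no budget.

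We borrow several other tools. Cutting-plane methods based on sampling are due to Bertsimas and Vempala (2004). Our price distribution is of the kind used in simulated annealing (Kalai and Vempala 2006), and its normalizing constant is the usual potential for continuous exponential weights (Cover 1991). Spreading trials over accuracy levels follows Levin's work investment strategy (see Goldreich 2017).

## The Online Task Assignment Problem with Limited Memory

There are $n$ tasks with positive integer budgets $b_i$, and $m=\sum_ib_i$. There are $k$ workers. Worker $j$ arrives $m_j\ge1$ times, where $\sum_jm_j=m$, and the arrivals occur in uniformly random order. Each arriving worker must be given a task at once.

Assigning worker $j$ to task $i$ yields an independent, observed benefit in $[0,1]$ with mean $u_{i,j}$. After $b_i$ assignments, task $i$ is *exhausted*, and further assignments to it yield neither benefit nor information. The requester knows the budgets, but not $k$, the $m_j$, or the $u_{i,j}$. By randomized rounding, we may assume that benefits are $0$ or $1$.

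Let $V_{opt}$ be the expected utility of the best offline assignment with known skills. The *regret* of an algorithm is $V_{opt}$ minus its expected utility. Its *memory* is the largest number of bits that it ever holds, including scratch space. Worker identifiers have $O(\log m)$ bits. Random bits are free, but must be stored if they are to be reused.

We write $L=\lceil\log_2m\rceil$. The symbols $C_0,\dots,C_3$ denote sufficiently large absolute constants. For the upper bound we assume that $m$ exceeds a large absolute constant, since the bound is trivial otherwise. An event holds *with high probability* if it fails with probability at most $m^{-C}$, where $C$ can be made as large as needed. We use only polynomially many such events.

## The Primal-Dual Formulation and Algorithm

We first reduce to a problem in which arrival frequencies are approximately known. We then define the ledger and the prices, and finally describe how pairs are tried.

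### The Offline Problem and Epochs

Let $r$ and $c$ be nonnegative vectors with equal sums, indexed by tasks and workers respectively. A *plan* with margins $(r,c)$ is a nonnegative matrix $y$ with row sums $r$ and column sums $c$. For any matrix $w$ with entries in $[0,1]$, duality gives

$$\max_{y}\sum_{i,j}w_{i,j}y_{i,j}=\min_{x\in[0,1]^n}\Big(\sum_ir_ix_i+\sum_jc_j\max_i\{w_{i,j}-x_i\}\Big).\tag{1}$$

The prices $x$ can be restricted to the cube because some optimal prices differ from each other by at most $1$, and adding a constant to all prices changes nothing.

Set $\tau_0=m$ and $\tau_{a+1}=\lfloor\tau_a/L\rfloor$. These times divide the arrivals into *epochs*. Consider the epoch made up of steps $t+1,\dots,t+N$. Let $t_j$ be the number of appearances of worker $j$ in the first $t$ steps, and let $\hat k\le k$ be the number of workers seen in those steps. Define

$$\Lambda=\Big\lceil L^2\sqrt{n\hat kN}\Big\rceil,\qquad T=\Lambda/n.$$

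The *default rule* chooses task $i$ with probability $b_i/m$. If $t=0$ or $N\le\Lambda$, we use it for the whole epoch.

Otherwise, call task $i$ *active* if $b_i/m\ge\Lambda/(2nN)$, and call worker $j$ *active* if $t_j/t\ge\Lambda/(2\hat kN)$. Let $p$ and $q$ be the distributions on active tasks and active workers proportional to $b_i$ and $t_j$. Inactive workers always get the default rule, and until the proof of Theorem 1 all indices range over active tasks and workers.

The inactive mass on each side is at most $\Lambda/(2N)\le1/2$, so renormalizing at most doubles any frequency. The definitions give

$$\Lambda^2\ge L^4n\hat kN,\qquad T\ge L^4\hat k,\qquad\Lambda p_i\ge L^4/2,\qquad\Lambda q_j\ge L^4n/2.\tag{2}$$

Let $V$ be the optimal value of a plan with margins $(p,q)$ under the true skills $u$. The goal in this epoch is to earn nearly $NV$.

### The Ledger and Random Prices

The ledger starts each epoch empty. It holds a lower confidence bound $w_{i,j}$ for a few pairs, and we set $w_{i,j}=0$ for all others. Define

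$$z_j(x)=\max_i\{w_{i,j}-x_i\},\qquad f(x)=\sum_ip_ix_i+\sum_jq_jz_j(x).$$

Thus $f$ is the ledger's dual objective. It takes values in $[0,2]$ on the cube.

LTA plans as though the epoch had length $M$, where the *horizon* $M$ grows from $\Lambda$ to $N$. Its target accuracy is $\delta=\Lambda/M$. Let $r_i$ be $Mp_i$ minus the number of assignments of active workers to task $i$ so far in the epoch. Let $c_j$ be $Mq_j$ minus the number of arrivals of worker $j$ so far in the epoch. The dual objective of the remaining problem is

$$D(x)=\sum_ir_ix_i+\sum_jc_jz_j(x).$$

Write $D_{\min}$ for its minimum over the cube. The *price distribution* $\rho$ has density proportional to $e^{-D(x)/T}$ on the cube. It is log-concave as long as all $c_j\ge0$.

Let $y^0$ be an optimal plan for $w$ with margins $(r,c)$. To *follow the plan* is to give worker $j$ task $i$ with probability $y^0_{i,j}/c_j$. Define

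$$h_j(x)=\sum_i\frac{y^0_{i,j}}{c_j}(w_{i,j}-x_i),\qquad e_j(x)=z_j(x)-h_j(x)\ge0.$$

By Equation 1,

$$\sum_jc_je_j(x)=D(x)-D_{\min}.\tag{3}$$

At prices $x$, task $i$ is better for worker $j$ than following the plan exactly when $u_{i,j}$ exceeds the affine function $X_{i,j}(x)=x_i+h_j(x)$. Let $\mu_{i,j}$ and $\sigma_{i,j}$ be the mean and standard deviation of $X_{i,j}$ under $\rho$. Let $\bar e_j$ and $\bar f$ be the means of $e_j$ and $f$.

LTA does not tabulate these numbers. Whenever it needs one, it samples from $\rho$ to obtain an estimate that satisfies, with high probability,

$$\hat\mu\in[\mu_{i,j},\mu_{i,j}+\delta],\quad\hat\sigma\in[(\sigma_{i,j}-\delta)^+,\sigma_{i,j}],\quad\hat e\in[\bar e_j,\bar e_j+\delta],\quad\hat f\in[\bar f,\bar f+\delta].\tag{4}$$

### Trials and the Ledger Task Assigner

Exploration takes place in *rounds* of $\ell=\lceil C_2L^2\hat k/\delta^2\rceil$ steps. During a round, $w$, $\rho$, and $y^0$ stay frozen at their initial values.

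**Scheduling trials.** A *level* is a number $\gamma\in\{1,1/2,1/4,\dots\}$. It is *eligible* for the pair $(i,j)$ if

$$\gamma\ge\delta\max\Big\{1,\frac1{np_i},\frac1{\hat kq_j}\Big\}.$$

In each round, each eligible triple $(i,j,\gamma)$ is scheduled for a trial independently with probability $\min\{1,C_1Lp_i\gamma/\delta\}$. A worker performs her trials one after another. The coins are tossed as she reaches them, so the schedule is never stored. Once her trials are done, she follows the plan.

**Running a trial.** A trial obtains estimates $\hat\mu,\hat\sigma,\hat e$ and then repeatedly assigns $j$ to $i$. After $s$ observations it forms a Hoeffding confidence interval $[\underline u,\overline u]$ for $u_{i,j}$. The interval has width at most $\omega(s)=\sqrt{C_0L/s}$, and its endpoints are multiples of $1/m$.

- If $\overline u\le\hat\mu$, the trial ends and is forgotten.
- Otherwise, if $\omega(s)\le\max\{\gamma,\hat\sigma/10\}$, it ends with *score* $g=\underline u-\hat\mu+\hat\sigma/10-8\hat e$.

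**Ending a round.** For each worker we retain only the trial with her highest positive score $g_j$, if there is one. At the end of the round we select up to $\lceil(n+\hat k)/n\rceil$ such workers, those with the largest values of $q_jg_j$. The round *succeeds* if the selected values sum to at least $\delta/n$.

Algorithm 1 describes one epoch. The variable $U$ is an upper bound on $V$.

> **Algorithm 1: Ledger Task Assigner (one epoch)**
>
> 1. Set $w\leftarrow0$, $M\leftarrow\Lambda$, and $U\leftarrow1$.
> 2. While $M<N$, set $\delta\leftarrow\Lambda/M$, compute $\hat f$, and do one of the following.
>    - If $\hat f\ge U-50\delta$, set $M\leftarrow M+1$. This uses no arrivals.
>    - Otherwise, run a round. If it succeeds, set $w_{i,j}\leftarrow\max\{w_{i,j},\underline u\}$ for the retained trial of each selected worker. If it fails, set $U\leftarrow U-\delta$.
> 3. Recompute $y^0$ and follow it until the epoch ends.

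If LTA calls for more than $R=C_3nL$ rounds, or if some $r_i$ or $c_j$ stops being positive, it uses the default rule for the rest of the epoch. This safeguard is unlikely to be needed, but it makes the memory bound hold with certainty.

## Competitive Analysis

We now outline the derivation of our main result, Theorem 1. We first show that a round costs little, and then that a round either improves the ledger or correctly lowers $U$. A potential function combines these facts. All proofs are in the appendix.

We start with standard properties of log-concave distributions.

**Lemma 1.** *Let $D$ be convex on a unit cube of dimension at most $n$, and let $\rho$ have density proportional to $e^{-D/T}$.*

*(a) For $0<\beta<1$, we have $\mathbb E_\rho\,e^{\beta(D-D_{\min})/T}\le(1-\beta)^{-n}$. Moreover, $\mathbb E_\rho[D-D_{\min}]\le nT$.*

*(b) If $X$ is affine with mean $\mu$ and standard deviation $\sigma$ under $\rho$, then $\Pr_\rho(X\le\mu-\sigma/10)\ge1/4$. If $\sigma\le1/2$, then $\mathbb E_\rho\,e^{X}\le e^\mu(1+6\sigma)$.*

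The next lemma says that the rounds fit within the available arrivals and budgets.

**Lemma 2.** *With high probability, the following hold throughout Step 2 of every epoch.*

*(a) We have $r_i\ge Mp_i/2$ and $c_j\ge Mq_j/2$, and the rounds take $O(N/L)$ steps in total.*

*(b) In each round, worker $j$ arrives at most $\eta c_j$ times, where $\eta=O(1/(nL^2))$. She has $O(L\gamma/\delta)$ trials at each level $\gamma$, and she completes all of them.*

*(c) No trial uses an exhausted task, and every confidence interval contains the true skill level. In particular, $w\le u$.*

Define the *cost* of a round at prices $x$ by

$$S(x)=\sum\big(x_i+z_j(x)-u_{i,j}\big),$$

where the sum is over the round's assignments $(i,j)$ of active workers. The prices are uncertain, so we need to bound an exponential moment of this cost.

**Lemma 3.** *With high probability, every round satisfies $\mathbb E_\rho\,e^{2S/T}\le1+O(L^{-1/2})$.*

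This lemma is the reason a trial stops at accuracy $\hat\sigma/10$. If the price of a pair is very uncertain, measuring the pair precisely could be costly. It is also unnecessary, because a rough measurement already rules out a constant fraction of $\rho$.

**Lemma 4.** *With high probability, every round that starts with $V>U-\delta$ succeeds. Consequently, $U\ge V$ at all times.*

A round tries only a small fraction of the pairs at its finest accuracy, so it misses most of an optimal plan. The lemma holds because success requires only a $1/n$ share of the total amount by which that plan beats the current prices.

Let $W$ be the sum of $u_{i,j}$ over the epoch's assignments of active workers so far. Our potential is

$$\Phi=W-MU-T\ln\int e^{-D(x)/T}\,dx.$$

It is a smoothed version of $W+D_{\min}-MU$, which compares the utility that LTA can secure by the horizon with the upper bound $MU$. Every round raises $\Phi$ by $\Omega(T)$. All extensions of the horizon together lower it by $O(nTL)$, and it never exceeds $O(nTL)$. This bounds both the number of rounds and the loss.

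**Lemma 5.** *With high probability, Step 2 reaches $M=N$ after fewer than $R$ rounds, and at that point $W+D_{\min}\ge NV-O(\Lambda L)$.*

Each of the $O(nL)$ rounds records $O(1+k/n)$ pairs. Summing the losses over epochs gives the main result.

**Theorem 1.** *In the random permutation model with $m=\sum_ib_i$, for all skill levels, budgets, and arrival counts, LTA has regret*

$$O\big(\sqrt{nkm}\,\log^3m\big).$$

*It uses $O((n+k)\log^2m)$ bits of memory and runs in time polynomial in $m$.*

In particular, if $V_{opt}=\Omega(m)$, the competitive ratio tends to $1$ once $m$ is large compared with $nk\log^6m$. The next theorem limits how much the regret and the memory can be improved. Its first part adapts the standard bandit lower bound (Auer et al. 2002).

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following hold whenever $n,k\ge4$ and $m$ is a multiple of $nk$.*

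*(a) Every algorithm has regret at least $c_0\sqrt{nkm}$ on some instance.*

*(b) If $k\ge n$, every algorithm with at most $c_0k\ln n$ bits of memory has regret at least $m/6-\sqrt{km}$ on some instance.*

## Conclusion

We showed that in the random permutation model, with budgets that sum to the number of arrivals, a requester can learn to assign tasks at a nearly optimal rate while holding performance data on only $O((n+k)\log m)$ pairs at any time. Budgets tie all of the workers' decisions together, but they do not force the requester to remember all of their skills.

We have not optimized constants or logarithmic factors, and sampling the prices makes LTA slow, so a practical version remains to be found. Our memory bounds also leave a gap when tasks greatly outnumber workers. With read-only access to the budgets, we do not know whether $\tilde O(k)$ bits suffice in that case.

## Appendix

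We use the following martingale form of the Chernoff bound. Suppose that variables in $[0,1]$ are revealed in sequence, and let $P$ be the running sum of their conditional means. With high probability, their running sum stays between $P/2-O(L)$ and $2P+O(L)$ at all times. We also use the fact that Chernoff bounds hold for sampling without replacement (Hoeffding 1963).

The proofs of the lemmas assume Equation 4, which is justified in the proof of Theorem 1.

### Proof of Lemma 1

For (a), translate so that $D$ is minimized at the origin and $D_{\min}=0$. Call the translated cube $K$. Convexity gives $(1-\beta)D(x)\ge D((1-\beta)x)$ and $(1-\beta)K\subseteq K$. Hence

$$\int_Ke^{-(1-\beta)D(x)/T}dx\le\int_Ke^{-D((1-\beta)x)/T}dx\le(1-\beta)^{-n}\int_Ke^{-D(x)/T}dx.$$

This is the first claim. The second follows by applying Jensen's inequality and letting $\beta\to0$.

For (b), assume $\sigma>0$, since the claims are otherwise trivial. Then $Y=(X-\mu)/\sigma$ is log-concave with mean $0$ and variance $1$. Any such variable satisfies $\Pr(Y\le0)\ge1/e$, has density at most $1$, and obeys $\Pr(|Y|>s)\le e^{1-s}$ (Lovász and Vempala 2007, Section 5). The first two facts give $\Pr(Y\le-1/10)\ge1/e-1/10>1/4$. For $\sigma\le1/2$, the third gives

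$$\mathbb E\,e^{\sigma|Y|}\le1+\int_0^\infty\sigma e^{\sigma s}e^{1-s}ds=1+\frac{e\sigma}{1-\sigma}\le1+6\sigma.\qquad\square$$

### Proof of Lemma 2

**Bounding the elapsed time.** By Equation 2 and $M\le N$,

$$\ell=O(L^2\hat kM^2/\Lambda^2)=O(M/(nL^2)).\tag{5}$$

There are at most $R=O(nL)$ rounds, and $M$ only increases. So while the horizon is $M$, the epoch has used $O(M/L)$ steps. Every epoch starts by step $m/L+1$. Thus all rounds, and all epochs except the last, end within the first $O(m/L)\le m/8$ steps.

**Bounding the arrivals.** Since $N\le2Lt$, an active worker has $t_j\ge\Lambda/(4L\hat k)\ge L^3/4$. With high probability, every such worker has $m_j/m$ within a factor of $2$ of $t_j/t$, and uses at most half of her arrivals by step $m/8$. We apply the martingale bounds below to the process stopped when one of these conditions first fails.

Up to step $m/8$, the conditional probability that $j$ arrives next then lies in

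$$[m_j/(2m),\,2m_j/m]\subseteq[q_j/8,\,4q_j].$$

Her number of arrivals in Step 2 so far is therefore $O(Mq_j/L)+O(L)$, which is $O(Mq_j/L)$ by Equation 2. This gives $c_j\ge Mq_j/2$. In a single round she arrives at most $8\ell q_j+O(L)$ times. By Equations 2 and 5, this is $O(c_j/(nL^2))$.

**Completing the trials.** At a level $\gamma\ge\delta$, a worker has at most $C_1L\gamma/\delta$ trials per round in expectation, and so $O(L\gamma/\delta)$ with high probability. Each takes $O(L/\gamma^2)$ observations. Her eligible levels satisfy $\gamma\ge\delta/(\hat kq_j)$, so she needs $O(L^2\hat kq_j/\delta^2)$ arrivals in total.

If she has any eligible level, then $\hat kq_j/\delta^2\ge1$. She arrives at least $\ell q_j/16-O(L)$ times in the round, which is enough when $C_2$ is large.

**Bounding the use of each task.** At any step up to $m/8$, following the plan produces task $i$ with conditional probability at most

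$$\sum_j4q_j\,y^0_{i,j}/c_j\le8r_i/M\le8p_i.$$

Such assignments therefore number $O(Mp_i/L)$ in Step 2.

Now consider trials of task $i$ at level $\gamma$. Since $\delta$ only decreases, if any have occurred, then $\gamma\ge\delta$ and $np_i\gamma/\delta\ge1$ for the current $\delta$. Their number so far is at most

$$2R\hat k\,C_1Lp_i\gamma/\delta+O(L)=O(n\hat kL^2p_i\gamma/\delta).$$

Multiplying by $O(L/\gamma^2)$ and summing over $\gamma\ge\delta$ gives $O(n\hat kL^3p_i/\delta^2)$ assignments. This is $O(Mp_i/L)$ by Equation 2. Hence $r_i\ge Mp_i/2$, which completes (a) and (b).

**Checking the true budgets.** Only $O(m/L)$ steps occur before the last round of the last epoch ends. Outside trials, each of them uses task $i$ with conditional probability $O(b_i/m)$. Trials use task $i$ a further $O(Nb_i/(mL))$ times in an epoch of length $N$. Its total use is thus $O(b_i/L)+O(L)$.

A task that is ever active has $b_i\ge T/2\ge L^4/2$, so it is not exhausted during this period. Every trial therefore sees genuine samples, and (c) follows from Hoeffding's inequality. $\square$

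### Proof of Lemma 3

We work on the event of Lemma 2. If an arrival of worker $j$ follows the plan and gets task $i$, define $Y(x)=x_i+z_j(x)-w_{i,j}$. If the arrival is used for a trial, define $Y(x)=e_j(x)$. Let $S_1$ be the sum of these functions over the round. Let $S_2$ be the sum of $X_{i,j}(x)-u_{i,j}$ over the arrivals used for trials. Since $w\le u$ and $x_i+z_j=X_{i,j}+e_j$, we have $S\le S_1+S_2$.

**Bounding $S_1$.** Condition on the past and on the round's arrival sequence, in which each worker $j$ appears at most $\eta c_j$ times. Fix $x$. Each $Y(x)$ lies in $[0,2]$ and has conditional mean $e_j(x)$.

Set $\lambda=L^{3/2}/T\le1/2$. Using $e^a\le1+2a$ on $[0,1]$, and then Equation 3,

$$\mathbb E\,e^{\lambda S_1(x)}\le\exp\Big(2\lambda\eta\sum_jc_je_j(x)\Big)=\exp\big(2\lambda\eta(D(x)-D_{\min})\big).$$

Apply Lemma 1(a) with $\beta=2\lambda\eta T=O(1/(n\sqrt L))$. This gives $\mathbb E\,\mathbb E_\rho e^{\lambda S_1}\le2$. By Markov's inequality, $\mathbb E_\rho e^{\lambda S_1}\le e^{O(L)}$ with high probability. Jensen's inequality then yields

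$$\mathbb E_\rho\,e^{4S_1/T}\le\big(e^{O(L)}\big)^{4/L^{3/2}}=1+O(L^{-1/2}).$$

**Bounding $S_2$.** Consider a trial at level $\gamma$ that lasts for $s\ge2$ observations. It did not end after $s-1$ of them. Hence $\omega(s-1)>\max\{\gamma,\hat\sigma/10\}$, and at that time $\overline u>\hat\mu$. By Equation 4 and $\gamma\ge\delta$, it follows that

$$s=O(L/\gamma^2),\qquad\mu_{i,j}-u_{i,j}\le\omega(s-1),\qquad\sigma_{i,j}\le11\,\omega(s-1).$$

The trial contributes $s(X_{i,j}-u_{i,j})$ to $S_2$. Under $\rho$, the mean and the standard deviation of this contribution are each at most $O(s\,\omega(s-1))=O(L/\gamma)$. The same bound is immediate when $s=1$.

There are $O(\hat kL\gamma/\delta)$ trials at each of $O(L)$ levels. Means add, and standard deviations are subadditive. So the mean and the standard deviation of $S_2$ are each at most

$$O(\hat kL^3/\delta)\le O(\hat kL^3N/\Lambda)=O(T/L),$$

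where the last step uses Equation 2. Since $S_2$ is affine, Lemma 1(b) gives $\mathbb E_\rho e^{4S_2/T}\le1+O(1/L)$. The Cauchy–Schwarz inequality combines the two bounds. $\square$

### Proof of Lemma 4

Fix the state at the start of a round with $V>U-\delta$. The round is run only if $\bar f\le\hat f<U-50\delta$, so $V-\bar f>49\delta$.

**Finding many useful pairs.** Let $y^*$ be an optimal plan for $u$ with margins $(p,q)$. We choose it to be a vertex, so that it has at most $n+\hat k$ nonzero entries. Define

$$v_{i,j}=u_{i,j}-\mu_{i,j}-8\bar e_j-9\delta.$$

Since $h_j\le z_j$, we have $\sum y^*_{i,j}\mu_{i,j}\le\bar f$. By Equation 3, Lemma 1(a), and Lemma 2(a), we have $\sum_jq_j\bar e_j\le2nT/M=2\delta$. Therefore

$$\sum_{i,j}y^*_{i,j}v_{i,j}\ge V-\bar f-25\delta>24\delta.$$

We always have $v_{i,j}\le2$. When $v_{i,j}>0$, let $\gamma_{i,j}$ be the level in $(v_{i,j}/4,v_{i,j}/2]$, and set $\alpha_{i,j}=y^*_{i,j}\gamma_{i,j}/\delta$. These weights sum to more than $6$.

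The pairs for which $\gamma_{i,j}$ is not eligible have total weight at most

$$\sum_{i,j}y^*_{i,j}\Big(1+\frac1{np_i}+\frac1{\hat kq_j}\Big)\le3.$$

The pairs with $\alpha_{i,j}<1/(n+\hat k)$ have total weight at most $1$. Call the remaining pairs with $v_{i,j}>0$ *useful*. Their total weight is at least $2$.

**Trying enough of them.** Say that a useful pair is *tried* if it is scheduled at level $\gamma_{i,j}$. By eligibility and $p_i\ge y^*_{i,j}$, this happens with probability at least

$$\min\{1,\,C_1L\max\{\alpha_{i,j},1/n\}\}.$$

We claim that with high probability the tried pairs have total weight at least $1/n$. This is clear if the pairs that are tried with certainty have weight at least $1$.

Otherwise, the other useful pairs have weight at least $1$. Let $Z$ be the sum of $\min\{1,n\alpha_{i,j}\}$ over those of them that are tried. Since $\max\{\alpha,1/n\}\min\{1,n\alpha\}=\alpha$, we get $\mathbb EZ\ge C_1L$. A Chernoff bound gives $Z\ge1$ with high probability, which proves the claim.

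**Scoring them.** A tried pair has $\overline u\ge u_{i,j}>\hat\mu$ throughout its trial. By Lemma 2(b), the trial therefore ends with a score. At that time $\underline u\ge u_{i,j}-\gamma_{i,j}-\hat\sigma/10$, so

$$g\ge u_{i,j}-\gamma_{i,j}-\hat\mu-8\hat e\ge v_{i,j}-\gamma_{i,j}\ge\gamma_{i,j}.$$

Each useful pair has weight at least $1/(n+\hat k)$. So some set $E$ of at most $\lceil(n+\hat k)/n\rceil$ tried pairs has weight at least $1/n$. Summing over the workers who appear in $E$,

$$\sum_jq_jg_j\ge\sum_{(i,j)\in E}y^*_{i,j}\gamma_{i,j}\ge\delta/n.$$

Thus the round succeeds. Initially $U=1\ge V$, and we have shown that $U$ is lowered by $\delta$ only when $V\le U-\delta$. So $U\ge V$ throughout. $\square$

### Proof of Lemma 5

We work on the events of Lemmas 2–4. Write $F=-T\ln\int e^{-D/T}$, so that $\Phi=W+F-MU$.

**Bounding the potential.** The cube has volume $1$, and $0\le D\le2m$ on it. Shrinking the cube by a factor of $m$ toward a minimizer of $D$ gives a set of volume at least $m^{-n}$. By convexity, $D\le D_{\min}+2$ on this set. Hence

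$$D_{\min}\le F\le D_{\min}+2+\Lambda\ln m.\tag{6}$$

The assignments made so far, together with an optimal plan for the current $(r,c)$, form a plan with margins $(Mp,Mq)$. Since $w\le u$, this shows that $W+D_{\min}\le MV\le MU$. Thus $\Phi\le2+\Lambda\ln m$ at all times. Initially, $\Phi\ge-\Lambda$.

**Extending the horizon.** Increasing $M$ by one adds $f$ to $D$. By Hoeffding's lemma, the change in $\Phi$ is

$$-U-T\ln\mathbb E_\rho e^{-f/T}\ge\bar f-U-\frac1{2T}\ge-52\delta.$$

Here we used $\bar f\ge\hat f-\delta\ge U-51\delta$, and also $1/T\le\delta$, which follows from Equation 2. All extensions together lower $\Phi$ by at most $\sum_{M\le N}52\Lambda/M=O(\Lambda L)$.

**A failed round.** The assignments of a round lower $W+D(x)$ by exactly $S(x)$. By Lemma 3, $W+F$ falls by at most $O(TL^{-1/2})$. Lowering $U$ by $\delta$ adds $M\delta=nT$ to $\Phi$. The net gain is at least $T/2$.

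**A successful round.** After the assignments are made, the ledger update raises $D(x)$ by some amount $\Gamma(x)\ge0$.

Consider the retained trial $(i,j)$ of a selected worker. By Lemma 1(b) and Markov's inequality, with $\rho$-probability at least $1/4-1/8=1/8$ we have both $X_{i,j}(x)\le\mu_{i,j}-\sigma_{i,j}/10$ and $e_j(x)\le8\bar e_j$. Call this event $A_j$. On $A_j$, Equation 4 gives

$$\underline u-x_i-z_j(x)=\underline u-X_{i,j}(x)-e_j(x)\ge g_j,$$

so the update raises $z_j(x)$ by at least $g_j$. Since $c_j\ge Mq_j/2$ after the round,

$$\Gamma(x)\ge\frac M2\sum_{j\text{ selected}}q_jg_j\mathbf 1[A_j].$$

The average of these indicators with weights proportional to $q_jg_j$ lies in $[0,1]$ and has mean at least $1/8$. It is therefore at least $1/16$ with probability at least $1/16$. In that case $\Gamma\ge M\delta/(32n)=T/32$. Consequently,

$$\mathbb E_\rho e^{-2\Gamma/T}\le1-\tfrac1{16}\big(1-e^{-1/16}\big)\le1-\tfrac1{300}.$$

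By the Cauchy–Schwarz inequality and Lemma 3, the change in $\Phi$ is

$$-T\ln\mathbb E_\rho e^{(S-\Gamma)/T}\ge-\frac T2\Big(\ln\mathbb E_\rho e^{2S/T}+\ln\mathbb E_\rho e^{-2\Gamma/T}\Big)\ge\frac T{700}.$$

**Combining the bounds.** Every round gains at least $T/700$, so the number of rounds is $O(\Lambda L/T)=O(nL)$. The constant here does not depend on $C_3$, so this number is below $R$ when $C_3$ is large. Step 2 thus reaches $M=N$, and at that point $\Phi\ge-O(\Lambda L)$. By Equation 6,

$$W+D_{\min}\ge\Phi+NU-O(\Lambda L)\ge NV-O(\Lambda L).\qquad\square$$

### Proof of Theorem 1

**Bounding the regret.** Let $p^*_i=b_i/m$ and $q^*_j=m_j/m$, and extend $p$ and $q$ by zeros to inactive tasks and workers. Suppose that an epoch makes $B_i$ assignments to task $i$. Define its *net value* as the sum of the skill levels of all its assignments, minus the penalty $\sum_i(B_i-Np_i^*)^+$.

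Over the whole run, the number of assignments to exhausted tasks is at most the sum of the penalties. So the expected utility is at least the expected total net value. We show that each epoch has expected net value at least

$$(N/m)V_{opt}-O\big(L^3\sqrt{nkN}\big).\tag{7}$$

If $t=0$ or $N\le\Lambda$, then $N\le\max\{L,\Lambda\}$ and the net value is at least $-N$, which suffices.

Otherwise, let $N_j$ be the number of arrivals of worker $j$ in the epoch, and let $Q=\sum_j|N_j-Nq_j|$. Condition on the arrival sequence and on the history up to Step 3, and assume the conclusions of Lemmas 2 and 5. Their failure contributes $O(1)$ in expectation.

An active worker $j$ has $c_j+N_j-Nq_j$ arrivals left. Consider the matrix of expected assignments in Step 3, together with the epoch's earlier assignments of inactive workers. It is within $\ell_1$ distance $Q$ of $y^0$. The plan $y^0$ has true value at least $D_{\min}$, and it would bring the loads to exactly $Np$. The independent draws in Step 3 add at most $\sqrt{nN}$ to the expected penalty. The conditional expected net value is therefore at least

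$$NV-O(\Lambda L)-2Q-N\|p-p^*\|_1-\sqrt{nN}.$$

Next we compare $V$ with $V_{opt}$. Take an optimal plan with margins $(p^*,q^*)$, scale down its rows and columns until they fit within $(p,q)$, and fill in the remainder arbitrarily. This shows that

$$V\ge V_{opt}/m-\|p-p^*\|_1-\|q-q^*\|_1.$$

Removing inactive tasks or workers and renormalizing changes each distribution by at most $\Lambda/N$ in $\ell_1$. Hypergeometric variances are at most binomial variances, so

$$\mathbb E\sum_j|t_j/t-q_j^*|\le\sqrt{k/t},\qquad\mathbb E\sum_j|N_j-Nq_j^*|\le\sqrt{kN}.$$

Since $N\le2Lt$ and $\Lambda=O(L^2\sqrt{nkN})$, Equation 7 follows. The $a$th epoch from the end, counting from zero, has length at most $m/L^a$. Summing over epochs gives regret $O(L^3\sqrt{nkm})$.

**Bounding the stored state.** The ledger has at most $R\lceil(n+k)/n\rceil=O((n+k)L)$ entries. Each task needs a constant number of counters. Each worker needs an identifier, a constant number of counters, her position in the list of possible trials, and the data of her current and best trials. A round also keeps a frozen copy of $(r,c)$.

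The entries of $p$, $q$, $r$, and $c$ have a common denominator of at most $m^2$. So every stored number takes $O(L)$ bits.

**Computing the plan.** We find a maximum-weight flow on the ledger entries with capacities $(r,c)$. Successive shortest paths do this in time polynomial in $m$, using a constant number of words per vertex and edge. We then match the unused capacities greedily, which adds at most $n+k$ entries. The result is an optimal plan for $w$.

**Computing the estimates.** Suppose that the logarithm of a density on the unit cube is concave and $H$-Lipschitz. Applegate and Kannan (1991) show that a Metropolis walk on a grid samples from it to within total variation distance $\xi$. The number of steps and the inverse mesh size are polynomial in $n$, $H$, and $1/\xi$.

Here $H$ and the required $1/\xi$ are polynomial in $m$. The walk stores a constant number of grid points, which take $O(nL)$ bits, and it evaluates $D$ from the ledger. The quantities in Equation 4 are determined by first and second moments of bounded Lipschitz functions, and $\delta\ge1/m$. Running averages over polynomially many samples therefore estimate them to within $\delta/2$ with high probability. Shifting each estimate by $\delta/2$, and truncating $\hat\sigma$ at zero, gives Equation 4.

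There are at most $m$ extensions, $m$ rounds, and $m$ trials in the whole run. The total time is thus polynomial in $m$, and the total memory is $O((n+k)L^2)$ bits. $\square$

### Proof of Theorem 2

Set $b_i=m/n$ and $m_j=m/k$. Suppose first that $k\ge n$. Give each worker an independent, uniformly random *special* task.

The number $K_i$ of workers whose special task is $i$ has mean $\kappa=k/n\ge1$ and variance at most $\kappa$. Hence

$$\mathbb E\min\{K_i,\kappa\}=\kappa-\tfrac12\mathbb E|K_i-\kappa|\ge\kappa/2.$$

An offline solution can make $(m/k)\sum_i\min\{K_i,\kappa\}$ special assignments, which is at least $m/2$ in expectation.

**Part (a).** Use Bernoulli benefits with mean $1/2+\Delta$ on special pairs and mean $1/2$ elsewhere, where $\Delta=\frac1{12}\sqrt{nk/m}$. Then $\mathbb EV_{opt}\ge m/2+\Delta m/2$.

Fix a worker $j$ and the special tasks of all other workers. Let $\mathbb P_i$ be the law of the run when her special task is $i$, and let $\mathbb P_0$ be the law when she has none. Let $G_i\le m/k$ count her assignments to task $i$ before it is exhausted. The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $4\Delta^2\mathbb E_0G_i$. By the inequalities of Pinsker and Jensen,

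$$\frac1n\sum_i\mathbb E_iG_i\le\frac mk\Big(\frac1n+\Delta\sqrt{\frac{2m}{nk}}\Big)\le\frac{3m}{8k}.$$

The algorithm therefore earns at most $m/2+3\Delta m/8$ in expectation, and its average regret is at least $\Delta m/8$.

If $n>k$, give each task a random special worker instead. Each task yields at most $m/n$ observations, so the same argument applies with the two sides exchanged.

**Part (b).** Let the skill level be $1$ on special pairs and $0$ elsewhere, so that $\mathbb EV_{opt}\ge m/2$. Suppose that the algorithm has $B$ bits of memory, and let $Z$ be its state just before step $s$. Let $\phi_j$ be the probability that, from state $Z$, it would send worker $j$ to her special task. Let $\phi$ be the average of the $\phi_j$.

The special tasks are independent, so their mutual informations with $Z$ sum to at most $B\ln2$. By data processing and convexity of the binary divergence,

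$$\mathrm{kl}(\phi,1/n)\le(B/k)\ln2.$$

For $n\ge4$ we have $\mathrm{kl}(1/3,1/n)=\Omega(\ln n)$. So $B\le c_0k\ln n$ implies $\phi\le1/3$ when $c_0$ is small enough.

Given the past, the worker at step $s$ is drawn from the remaining arrivals. The expected total variation distance between that distribution and the uniform one is at most $\frac12\sqrt{k/(m-s+1)}$. Summing over $s$, the expected utility is at most $m/3+\sqrt{km}$. The average regret is thus at least $m/6-\sqrt{km}$. $\square$
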